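# The Price of Multi-Objective Decoding: Optimal Trade-offs Between Trained Policies and Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective decoding (MOD) trains one language model per reward and combines the models at inference time. Its closed form identifies the optimal policy for every reward weighting, but does not say how to sample from it. We determine the cost of sampling, over all black-box decoders and all reward-based training rules.

Let $d+1$ be the number of objectives and $\beta$ the regularization strength. Under reverse KL, one policy per objective requires $e^{\Theta(1/\beta)}$ rollouts. We show that **one additional policy**, trained on the Legendre transform of the optimal value function, reduces this to $O(\beta^{-d/2})$. This is optimal: with $N$ trained policies, the cost is $\Theta(1+\beta^{-d/2}/N)$. Training on fixed functions of the rewards is exponentially worse, and linear functions need quadratically more policies than nonlinear ones. For forward KL, JSD and $\alpha$-divergences, no finite number of policies and rollouts suffices.

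## 1 Introduction

Users weigh helpfulness, safety and brevity differently, and retraining for each weighting [2, 3] is expensive. Shi et al. [1] proposed training only one policy per objective. For barrier $f$-divergences, they showed that these policies determine the optimal policy for every weighted reward.

Their formula concerns complete responses, whereas models generate tokens. They therefore use a greedy token-level approximation, and list its possible loss as a limitation. Resampling and Metropolis–Hastings can correct the approximation, but may need exponentially many candidates [4]. This leaves open whether a better decoder, or a better choice of base policies, avoids the cost.

We ask: *how many policies must be trained, on which rewards, and how many rollouts must be spent, to sample the optimal policy for every weighting?* Table 1 gives the answer for reverse KL.

**Table 1.** Worst-case costs for $d+1$ objectives under reverse KL. Every row has matching upper and lower bounds, up to constants and a factor polynomial in $N$ in the second row.

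| Training rewards | Rollouts with $N$ policies | Policies for poly$(1/\beta)$ rollouts |
|---|---|---|
| One objective each, as in MOD | $e^{\Theta(1/\beta)}$ | no number suffices |
| Fixed weighted sums | $e^{\Theta(N^{-1/d}/\beta)}$ | $\Theta((\beta\log\frac1\beta)^{-d})$ |
| Fixed nonlinear functions | $e^{\Theta(N^{-2/d}/\beta)}$ | $\Theta((\beta\log\frac1\beta)^{-d/2})$ |
| Calibrated to the prompt | $\Theta(1+\beta^{-d/2}/N)$ | **one** |

**Contributions.**

- We introduce *Legendre decoding*, which adds one policy to those of MOD. For barrier divergences it needs no reward model at inference time. See Section 3.
- We prove that, for every distribution of rewards, $N$ policies with an arbitrary decoder save at most a factor of about $N$ over one policy with rejection sampling. This yields the optimal trade-off for every barrier divergence listed in [1]. See Sections 4.1 and 4.2.
- We determine the cost of training on fixed linear or nonlinear scalarizations. See Section 4.3.

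## 2 Preliminaries

Guarantees are required for each prompt, so we omit the prompt from the notation.

**Multi-objective rewards.** There are $M=d+1\ge2$ objectives. An *instance* consists of a full-support reference policy $\pi_{\rm ref}$ on a finite set $\Sigma^H$ of responses and a reward vector $\mathcal R(y)\in[0,1]^M$. Its *reward law* $\mu$ is the distribution of $\mathcal R(y)$ under $\pi_{\rm ref}$. We write $\mu(\psi)=\int\psi\,d\mu$.

**Alignment with $f$-divergence regularization.** Let $f$ be twice continuously differentiable on $(0,\infty)$, with $f''>0$, and let $0<\beta\le1$. For a weighting $w\in\Delta^{M-1}$, the target $\pi_w$ maximizes
$$\mathbb E_\pi\langle w,\mathcal R\rangle-\beta\,\mathbb E_{\pi_{\rm ref}}f(\pi/\pi_{\rm ref}).$$
Let $g=(f')^{-1}$, extended by $0$ at or below $f'(0+)$ and by $\infty$ at or above $f'(\infty)$. The optimality conditions give [1, 5]
$$\pi_w(y)=\pi_{\rm ref}(y)\rho_w(\mathcal R(y)),\qquad \rho_w(r)=g\!\left(\frac{\langle w,r\rangle-\lambda(w)}{\beta}\right),\tag{1}$$
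where $\lambda(w)$ is the unique number with $\mu(\rho_w)=1$. By monotonicity of $g$, the function $\lambda$ is Lipschitz. We denote the single-objective optima by $\pi_1,\dots,\pi_M$, and call $f$ a *barrier* if $f'(0+)=-\infty$.

**Tail index.** We assume that, for some $\gamma\in\mathbb R$ and $L\ge1$,
$$L^{-1}t^{\gamma-1}\le f''(t)\le Lt^{\gamma-1}\qquad(t\ge1/8).\tag{2}$$
Reverse KL and Jeffreys divergence have $\gamma=0$. Forward KL and JSD have $\gamma=-1$, and the $\alpha$-divergence with $0<\alpha<1$ has $\gamma=-\alpha$. Chi-squared, alone or added to reverse KL, has $\gamma=1$.

**Training rules.** A *training rule* maps $\mu$ to $N$ functions $\phi_j\ge0$ with $\mu(\phi_j)=1$. It produces the base policies
$$p_j(y)=\pi_{\rm ref}(y)\phi_j(\mathcal R(y)).$$
This includes maximizing *any* functional of a policy's reward distribution minus an $f$-divergence. Indeed, averaging $\pi/\pi_{\rm ref}$ over responses with equal rewards preserves that distribution and decreases the divergence. We distinguish three restricted classes.

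- A rule is *single-objective* if each $\phi_j$ depends on only one coordinate.
- Under reverse KL, a rule is *fixed* if $\phi_j\propto e^{s_j/\beta}$ for functions $s_j:[0,1]^M\to\mathbb R$ that do not depend on $\mu$.
- A fixed rule is *linear* if every $s_j$ is linear. Its coefficients may be arbitrary real numbers.

**Decoders.** A decoder knows $w$ and $\mu$. In one *rollout*, it builds a response by choosing tokens in any randomized, adaptive way. At each prefix it sees the next-token distributions of $\pi_{\rm ref}$ and all $p_j$, taken to be uniform after a prefix of probability zero. At the end it sees the reward vector. After $Q$ rollouts it outputs any response.

One rollout can simulate a forward pass at any prefix. Our lower bounds therefore also bound the forward passes of beam search, tree search, sequential Monte Carlo and MCMC.

**Formal problem formulation.** The *error* of a decoder is the total variation distance from its output law to $\pi_w$, maximized over $w$. Let $\mathsf Q(N)$ be the least $Q\ge1$ for which some rule with $N\ge1$ policies and some decoder have error at most $1/4$ on every instance. Define $\mathsf Q_{\rm single}$, $\mathsf Q_{\rm fix}$ and $\mathsf Q_{\rm lin}$ by restricting the rule. Constants depend only on $f$ and $M$, unless called absolute.

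## 3 Proposed Method: Legendre Decoding

### 3.1 Warm-up: single-objective policies are not enough

**Theorem 1.** *For all sufficiently small $\beta$ and every $N$,*
$$\mathsf Q_{\rm single}(N)=\begin{cases}\Theta(\beta^{-1/\gamma})&\gamma>0,\\ e^{\Theta(1/\beta)}&\gamma=0,\\ \infty&\gamma<0.\end{cases}$$
*Rejection sampling from $\pi_{\rm ref}$ alone attains both finite rates.*

Single-objective policies reveal whether a prefix can lead to a helpful response, and whether it can lead to a safe one. They do not reveal whether one response can be both.

### 3.2 Towards an efficient algorithm: a reward from the Legendre transform

Define the *Legendre reward* and the *Legendre policy* by
$$s(r)=\max_{w\in\Delta^{M-1}}\{\langle w,r\rangle-\lambda(w)\},\qquad \pi_{\rm Leg}(y)=\frac{\pi_{\rm ref}(y)\,g(s(\mathcal R(y))/\beta)}{S},$$
where $S$ is the normalizer. Under reverse KL, $\lambda$ is the optimal value function up to a constant, and $\pi_{\rm Leg}$ is the usual RLHF optimum for the reward $s$. A response scores well if it is competitive for *some* user on this prompt.

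By (1),
$$S\,\pi_{\rm Leg}(y)=\max_w\pi_w(y).\tag{3}$$
Thus $\pi_{\rm Leg}$ is Shtarkov's normalized maximum likelihood distribution [6] for the family $\{\pi_w\}$.

### 3.3 Main algorithm: decoding with one additional policy

The algorithm takes a proposal $q$, ideally $\pi_{\rm Leg}$.

1. Draw $y_1,\dots,y_Q$ independently from $q$.
2. Compute the MOD scores $a_k=\sum_iw_if'\big(\pi_i(y_k)/\pi_{\rm ref}(y_k)\big)$. If $f$ is not a barrier, use $a_k=\langle w,\mathcal R(y_k)\rangle/\beta$.
3. Set $W_k(Z)=g(a_k-Z)\,\pi_{\rm ref}(y_k)/q(y_k)$, and solve the monotone equation $\sum_kW_k(\hat Z)=Q$.
4. Return $y_k$ with probability $W_k(\hat Z)/Q$.

This decoder does not use $\mu$. For a barrier $f$, it does not use the rewards either.

**Theorem 2.** *If the support of $q$ contains that of $\pi_{\rm Leg}$, the error of Legendre decoding is at most*
$$\tfrac12\sqrt{S/Q}+S\cdot{\rm TV}(q,\pi_{\rm Leg}).$$
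*If $\gamma\ge0$, every instance satisfies*
$$S\le C\beta^{-d/(2+\gamma d)}.$$
*For reverse KL and $\beta\le1/d$, one has $S\le\bar S:=(800/(\beta d))^{d/2}$.*

None of these bounds depends on the response length, the vocabulary or the reference policy.

The Legendre reward involves the optimal value of every weighting. It can nevertheless be learned without training a policy for each weighting.

**Proposition 3.** *Consider reverse KL with $\beta\le1/d$. There is a procedure with $\lceil1/\beta\rceil$ rounds, each using one exact RLHF optimization and $O(\bar S(d\log(2/\beta)+\log(1/\delta)))$ rollouts per prompt. For each prompt, with probability at least $1-\delta$, it returns a policy $q$ for which Legendre decoding has error at most $\sqrt{\bar S/Q}$.*

## 4 Theoretical Analysis

We now compare with all training rules and decoders. All proofs are in Appendix B.

### 4.1 Key theorem: $N$ policies are worth a factor of at most $N$

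Define the smoothed Shtarkov sum
$$S_\varepsilon(\mu)=\min\big\{\mu(\psi):\ \psi\ge0,\ \ \mu((\rho_w-\psi)_+)\le\varepsilon\text{ for all }w\big\}.$$
In particular, $S_0=S$.

**Theorem 4 (Key theorem).** *Fix $f$, $\beta$, a reward law $\mu$ and $\varepsilon\in(0,1/2)$.*

*(a) If $N$ policies and a $Q$-rollout decoder have error at most $\varepsilon$ on every instance with reward law $\mu$, then*
$$(N+1)(Q+1)\ge\tfrac{\varepsilon}{2}\,S_{2\varepsilon}(\mu).$$

*(b) One policy and $\lceil2S_\varepsilon(\mu)\log(1/\varepsilon)\rceil$ rounds of rejection sampling have error at most $2\varepsilon$ on every such instance.*

**Remark 1 (Interpretation).** The theorem holds for each reward law separately. Any scheme with small error $\varepsilon$ can be replaced by one policy and $O(NQ\varepsilon^{-1}\log(1/\varepsilon))$ independent samples, with error $4\varepsilon$.

### 4.2 The optimal trade-off

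**Theorem 5.** *For all sufficiently small $\beta$ and every $N$:*

*(a) If $\gamma=0$, then*
$$\mathsf Q(N)=\Theta\!\left(1+\frac{\beta^{-d/2}}{N}\right).$$

*(b) If $\gamma<0$, then $\mathsf Q(N)=\infty$.*

*(c) If $\gamma>0$, then $c\beta^{-d/(2+\gamma d)}/N\le\mathsf Q(N)\le C\beta^{-d/(2+\gamma d)}$.*

*For reverse KL and every $\beta\le1/d$, the value $\mathsf Q(N)$ is within a factor $C^d$ of $1+(\beta d)^{-d/2}/N$, with $C$ absolute.*

Thus, whenever a finite budget exists, Legendre decoding is optimal up to constants among all methods with $M+1$ policies.

**Remark 2 (The two ends of $f$).** Shi et al. show that the behavior of $f$ at zero decides whether single-objective policies *determine* the target. Theorem 5 shows that its behavior at infinity decides whether the target can be *sampled*. Three of the four divergences in their experiments have $\gamma<0$. These divergences charge a bounded price for moving mass onto arbitrarily rare responses, so nearby weightings can favor unrelated responses.

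### 4.3 Failures of fixed scalarization

**Theorem 6.** *Under reverse KL, for all $N$ and $\beta\le1$:*

*(a)* $\quad c\exp(cN^{-2/d}/\beta)\le\mathsf Q_{\rm fix}(N)\le C\exp(CN^{-2/d}/\beta)$.

*(b)* $\quad cN^{-2/d}\exp(cN^{-1/d}/\beta)\le\mathsf Q_{\rm lin}(N)\le C\exp(CN^{-1/d}/\beta)$.

Solving Theorems 5 and 6 for $N$ gives the last column of Table 1.

**Corollary 7.** *Under reverse KL, fix $k>0$ and allow $\beta^{-k}$ rollouts. As $\beta\to0$, the least number of policies is*
$$\Theta\big((\beta\log\tfrac1\beta)^{-d}\big),\qquad \Theta\big((\beta\log\tfrac1\beta)^{-d/2}\big),\qquad \Theta\big(1+\beta^{k-d/2}\big)$$
*for linear, fixed and unrestricted rules, respectively. The constants may depend on $k$.*

**Remark 3 (Why calibration matters).** Under reverse KL, the normalizers of different $\pi_w$ can differ by $e^{\Theta(1/\beta)}$, in a way that depends on the prompt. The Legendre reward cancels these differences. A fixed reward cannot cancel them for all prompts.

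## 5 Related Work

**Decoding-time composition.** Products of aligned policies underlie MOD [1], decoding-time realignment [7] and PoEM [8]. Hunt et al. [9] describe the corresponding bias in entropy-regularized control. Closest to our lower bounds, Kurennoy et al. [4] determine the candidate budget for rules that select among independent samples of a given proposal, including token-level MOD. Our bounds allow adaptive search and a free choice of base policies. Huang et al. [10] study coverage and inference-time alignment for one reward.

**Training for many preferences.** Kim et al. [11] bound the size of a portfolio of linearly scalarized policies that contains a near-optimal member for each weighting. Bahlous-Boldi et al. [12] train one model to produce reward-diverse sets for test-time search. Our results quantify the exchange between portfolio size and search.

**Techniques.** Training one proposal to cover a Gibbs family is the idea of umbrella and multicanonical sampling [13]. The exponent $d/2$ is familiar from parametric complexity [14] and polytope approximation [15], and Lemma 10 adapts the Dudley–Bronshtein–Ivanov argument. The key theorem uses the total sensitivity bound from coreset theory [16]. The upper bound in Theorem 6(a) combines Todorov's linear compositionality [17] with the Gaussian identity behind positive softmax features [18]. The cutoff in Appendix B.8 is classical [19, §1.3].

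## 6 Conclusion

One policy per objective determines every optimal policy, but does not make it cheap to sample. Under reverse KL, one calibrated policy reduces the cost from exponential to polynomial, and further policies divide it proportionally.

Several limitations remain.

1. The lower bounds are worst-case and black-box. They do not cover parameter merging or preference-conditioned prompts.
2. We count policies, and do not bound the network capacity needed to represent them.
3. The impossibility for $\gamma<0$ concerns sampling accuracy. It does not exclude a small reward gap.
4. For $\gamma>0$, our bounds differ by a factor of $N$.

# Appendices

## A Notation

Write $[m]=\{1,\dots,m\}$ and $E_w(r)=e^{\langle w,r\rangle/\beta}$. Unmarked norms are Euclidean. For a weighting $w$ and a reward vector $r$, put $u=(w_i)_{i\le d}$ and $v=(r_i-r_M)_{i\le d}$. Then
$$\langle w,r\rangle=r_M+\langle u,v\rangle.$$

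We use rejection sampling in the following form. Set $p_0=\pi_{\rm ref}$. If $\pi_w\le\sum_jc_jp_j$ for known $c_j\ge0$, then $\lceil2\sum_jc_j\rceil$ rollouts give error at most $e^{-2}<1/4$.

## B Proofs

### B.1 Hiding a branch

**Lemma 8.** *Let $K\ge2$ be a power of two. Let $\nu_0,\nu_1$ be finitely supported probability measures on $[0,1]^M$, and put*
$$\mu=\tfrac1K\nu_1+(1-\tfrac1K)\nu_0.$$
*Suppose the functions that a rule assigns to $\mu$ satisfy $\nu_0(\phi_j)=\nu_1(\phi_j)$ for all $j$. If a $Q$-rollout decoder has error at most $\varepsilon$ on every instance with reward law $\mu$, then for every $w$,*
$$\nu_1(\rho_w)/K\le\varepsilon+(Q+1)/K.$$

*Proof.* Use binary tokens. The first $\log_2K$ tokens are uniform under $\pi_{\rm ref}$ and select a *branch*. For each $b\in\{0,1\}$, fix a full-support distribution on suffixes, with reward labels whose law is $\nu_b$. Use a common suffix length, splitting atoms among several suffixes if necessary.

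In instance $i$, branch $i$ has type $1$ and all other branches have type $0$. All $K$ instances have reward law $\mu$, so they have the same $\phi_j$. Every policy gives every branch probability $\nu_b(\phi_j)/K=1/K$. Hence a rollout that avoids branch $i$ receives answers that do not depend on $i$.

Run the decoder with type-$0$ answers in every branch. Let $T$ be the set of branches it enters or outputs, so $|T|\le Q+1$. If $i\notin T$, the run on instance $i$ with the same randomness is identical and outputs outside branch $i$. Averaging over $i$ gives an instance on which the decoder outputs the special branch with probability at most $(Q+1)/K$. The target gives that branch probability $\nu_1(\rho_w)/K$. ∎

For $\varepsilon=1/4$, take the power of two $K\in[4(Q+1),8(Q+1))$. The conclusion becomes
$$\nu_1(\rho_w)/K\le1/2.\tag{4}$$

**Lemma 9.** *Consider a fixed rule under reverse KL. Suppose probability measures $\nu_0,\nu_1$ with finite support give equal integrals to each $e^{s_j/\beta}$, and $\nu_0(E_w)\le\delta\,\nu_1(E_w)$ for some $w$. Then error $1/4$ requires $Q+1\ge1/(8\delta)$.*

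*Proof.* The left side of (4) is at least $1/(1+K\delta)$. Hence $K\delta\ge1$. ∎

### B.2 Proof of Theorem 1

Some atom of $\mu$ has $\rho_w\le1$. Since rewards lie in $[0,1]$, every atom has $\rho_w\le g(f'(1)+1/\beta)$. This bounds the cost of rejection sampling from $\pi_{\rm ref}$.

For the lower bound, let $e_1,e_2$ be standard basis vectors and take
$$\nu_0=\tfrac12(\delta_{e_1}+\delta_{e_2}),\qquad\nu_1=\tfrac12(\delta_{e_1+e_2}+\delta_0),\qquad w=\tfrac12(e_1+e_2).$$
The two measures have the same marginals, so (4) applies to every single-objective rule. The atoms other than $e_1+e_2$ therefore have target mass at least $1/2$, and one of them has $\rho_w\ge1/2$. Its weighted reward is at most $1/2$, while that of $e_1+e_2$ is $1$. The latter atom has reference mass $1/(2K)$, so
$$g\big(f'(\tfrac12)+\tfrac1{2\beta}\big)\le\rho_w(e_1+e_2)\le2K<16(Q+1).$$
By (2), as $t\to\infty$ the value $g(t)$ is $\Theta(t^{1/\gamma})$ if $\gamma>0$, is $e^{\Theta(t)}$ if $\gamma=0$, and is eventually infinite if $\gamma<0$. ∎

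### B.3 Proof of Theorem 2

**Sampling error.** By (1), $a_k$ equals $\langle w,\mathcal R(y_k)\rangle/\beta$ up to a constant. Hence some deterministic $Z$ gives
$$W_k:=W_k(Z)=\pi_w(y_k)/q(y_k).$$
The measure $Q^{-1}\sum_kW_k\delta_{y_k}$ has expectation $\pi_w$. The root $\hat Z$ exists by continuity, and all differences $W_k(\hat Z)-W_k$ have the same sign. The output law $\hat\pi$ therefore satisfies
$$2\,{\rm TV}(\hat\pi,\pi_w)\le\mathbb E\,\frac1Q\sum_k|W_k(\hat Z)-W_k|=\mathbb E\Big|1-\frac1Q\sum_kW_k\Big|.$$
Split $W_k=\min(W_k,S)+(W_k-S)_+$. The first part has variance at most $S$. By (3), the second has mean
$$\sum_y(\pi_w(y)-Sq(y))_+\le S\,{\rm TV}(q,\pi_{\rm Leg}).$$
Thus $2\,{\rm TV}(\hat\pi,\pi_w)\le\sqrt{S/Q}+2S\,{\rm TV}(q,\pi_{\rm Leg})$.

**Lemma 10.** *For every integer $m\ge1$, there are $n\le(11m)^d$ weightings $w^1,\dots,w^n$ such that, for all $r\in[0,1]^M$,*
$$s(r)\le\max_j\{\langle w^j,r\rangle-\lambda(w^j)\}+\frac1{4m^2}.$$

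*Proof.* For each $r$, choose a weighting $w(r)$ attaining $s(r)$. Set $z(r)=d\,u+v+\mathbf 1$, using the coordinates of $w(r)$ and $r$. This vector is nonnegative and its coordinates sum to at most $3d$. So $\lfloor mz(r)\rfloor$ takes at most $\binom{3dm+d}{d}\le(11m)^d$ values. For each value, choose a representative $r'$ and keep $w'=w(r')$.

Let $r$ have representative $r'$, and put $w=w(r)$. Optimality of $w'$ at $r'$ gives $\lambda(w')-\lambda(w)\le\langle w'-w,r'\rangle$. Therefore
$$s(r)-\{\langle w',r\rangle-\lambda(w')\}\le\langle w-w',r-r'\rangle=\langle u-u',v-v'\rangle\le\frac{\|z-z'\|^2}{4d}\le\frac1{4m^2}.\qquad∎$$

**Bounding $S$.** Put $\theta=1/(4\beta m^2)$. Integrating the lower bound in (2), starting from $\max(g(t),1)$, gives
$$g(t+\theta)\le\begin{cases}e^{L\theta}\max(g(t),1)&\gamma=0,\\ C\,(g(t)+1+\theta^{1/\gamma})&\gamma>0.\end{cases}\tag{5}$$
Apply Lemma 10 and (5), replace the maximum over $j$ by a sum, and use $\mu(\rho_{w^j})=1$. This gives $S\le e^{L\theta}(n+1)$ if $\gamma=0$, and $S\le C(n+1+\theta^{1/\gamma})$ if $\gamma>0$. In both cases, take $m=\lceil\beta^{-1/(2+\gamma d)}\rceil$.

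For reverse KL, $g(t+\theta)=e^\theta g(t)$, so $S\le e^\theta(11m)^d$. Taking $m=\lceil(\beta d)^{-1/2}\rceil$ gives $S\le(22^2\sqrt e/(\beta d))^{d/2}\le\bar S$. The same $m$ gives this bound at every regularization strength above $\beta$. ∎

### B.4 Proof of Proposition 3

Let $T=\lceil1/\beta\rceil$ and $b_t=t/(\beta T)$. Define
$$Z_t(w)=\mathbb E_{\pi_{\rm ref}}e^{b_t\langle w,\mathcal R\rangle},\qquad \pi_{t,w}=\pi_{\rm ref}\,e^{b_t\langle w,\mathcal R\rangle}/Z_t(w).$$
Since $b_{t+1}-b_t\le1$, we have $\pi_{t+1,w}\le e\,\pi_{t,w}$. We maintain a policy $q_t$ with $\pi_{t,w}\le4\bar Sq_t$ for all $w$, starting from $q_0=\pi_{\rm ref}$.

Draw samples from $q_t$, and let $\hat Z(w)$ be the sample mean of $e^{b_{t+1}\langle w,\mathcal R\rangle}\pi_{\rm ref}/q_t$. Its terms have mean $Z_{t+1}(w)$ and lie in $[0,4e\bar SZ_{t+1}(w)]$.

Take an $\ell_1$-net of the simplex with radius $\beta/10$ and size at most $(C/\beta)^d$. With the stated sample size, the Chernoff bound gives $\hat Z/Z_{t+1}\in[3/4,5/4]$ on the net, except with probability $\delta/T$. Both $\log\hat Z$ and $\log Z_{t+1}$ are $(1/\beta)$-Lipschitz in $\ell_1$. Hence the ratio lies in $[1/2,2]$ everywhere.

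One RLHF optimization now produces
$$q_{t+1}\propto\pi_{\rm ref}\exp\Big(\max_w\{b_{t+1}\langle w,\mathcal R\rangle-\log\hat Z(w)\}\Big).$$
The right side is within a factor $2$ of $\max_w\pi_{t+1,w}$, whose total mass is at most $\bar S$. This restores the invariant. At the end, $\pi_w/q_T\le4\bar S$, and the variance argument of B.3 gives error at most $\sqrt{\bar S/Q}$. ∎

### B.5 Proof of the key theorem

**(a)** Work on the support of $\mu$, with norm $\|\phi\|_1=\mu(|\phi|)$. Let $V={\rm span}(1,\phi_1,\dots,\phi_N)$, and define
$$\sigma(r)=\max\{|\phi(r)|:\phi\in V,\ \|\phi\|_1\le1\}.$$
By Auerbach's lemma, $V$ has a basis of unit vectors $b_i$ whose coordinate functionals have norm one. Thus $\sigma\le\sum_i|b_i|$, and
$$\mu(\sigma)\le N+1.$$

Let $K$ be the power of two in $[(Q+1)/\varepsilon,\,2(Q+1)/\varepsilon)$. We show that $K\sigma$ is feasible in the definition of $S_{2\varepsilon}$.

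Fix $w$ and let $A=\{\rho_w>K\sigma\}$. Then $\mu(\sigma1_A)\le1/K$. Every $\phi\in V$ therefore satisfies $\|\phi1_A\|_1\le\|\phi\|_1/K$, and so
$$|\mu(\phi1_A)|\le\frac{\|\phi1_{A^c}\|_1}{K-1}.$$
This makes $\phi1_{A^c}\mapsto\mu(\phi1_A)$ a well-defined linear functional of norm at most $1/(K-1)$. By Hahn–Banach, there is a function $h$ with $|h|\le1/(K-1)$ and
$$\mu(\phi1_A)=\mu(\phi h1_{A^c})\qquad(\phi\in V).$$

Define
$$\nu_0=(1+h)1_{A^c}\,\mu,\qquad \nu_1=K1_A\,\mu+(1-(K-1)h)1_{A^c}\,\mu.$$
Both measures are nonnegative, and $\nu_1+(K-1)\nu_0=K\mu$. Both agree with $\mu$ on $V$. Since $1\in V$, both are probability measures. Lemma 8 now gives
$$\mu((\rho_w-K\sigma)_+)\le\mu(\rho_w1_A)\le\nu_1(\rho_w)/K\le2\varepsilon.$$
This holds for every $w$. Hence $S_{2\varepsilon}\le K(N+1)\le2(N+1)(Q+1)/\varepsilon$.

**(b)** Let $\psi$ attain $S_\varepsilon$, and use the policy with $\phi_1=\psi/S_\varepsilon$. Accept a sample with probability $\min(1,\rho_w/\psi)$. Each round succeeds with probability at least $(1-\varepsilon)/S_\varepsilon$, so all rounds fail with probability at most $\varepsilon$.

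Both $\pi_w$ and the law of an accepted sample dominate the measure $\pi_{\rm ref}\min(\rho_w,\psi)(\mathcal R)$, whose mass is at least $1-\varepsilon$. Their total variation distance is therefore at most $\varepsilon$. ∎

### B.6 Proof of Theorem 5

**Upper bounds.** For (c), use rejection sampling from $\pi_{\rm Leg}$ and the bound on $S$ in Theorem 2.

For (a), take $m=\lceil(\beta d)^{-1/2}\rceil$ in Lemma 10, so that $\theta\le d/4$. Divide the $n$ weightings into at most $N$ groups of size at most $k=\lceil n/N\rceil$. Let each base policy be the average of $\pi_{w^j}$ over one group.

Fix $w$. By Lemma 10, the convex sets
$$\Big\{r\in[0,1]^M:\ \langle w,r\rangle-\lambda(w)>\langle w^j,r\rangle-\lambda(w^j)+\tfrac1{4m^2}\Big\},\qquad j\in[n],$$
have empty intersection. By Helly's theorem, so does a subfamily indexed by some $J$ with $|J|\le M+1$. Let $G(j)$ be the group containing $j$. Then (5) gives
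$$\pi_w\le e^{L\theta}\Big(\pi_{\rm ref}+\sum_{j\in J}\pi_{w^j}\Big)\le e^{L\theta}\Big(\pi_{\rm ref}+k\sum_{j\in J}p_{G(j)}\Big).$$
Rejection sampling needs at most $\lceil2e^{Ld/4}(M+2)k\rceil$ rollouts. This proves the upper bound in (a). Since $L=1$ for reverse KL, it also proves the upper bound with absolute constants.

**A family of separated optima.** For $a\in[m]^d$, let $w^a$ be the weighting with $u=a/(dm)$. Let $r^a$ be the reward vector with
$$v=\frac a{4m},\qquad r_M=\frac12-\frac{\|a\|^2}{8dm^2}.$$
These vectors lie in $[3/8,3/4]^M$, and
$$\langle w^a,r^b\rangle=\frac12+\frac{\|a\|^2-\|a-b\|^2}{8dm^2}.\tag{6}$$

We will choose $I\subseteq[m]^d$ and $\mu$ so that $\pi_{w^a}$ gives reward $r^a$ probability at least $3/4$ for every $a\in I$. Any function $\psi$ feasible for $S_{1/2}$ then has $\mu(\{r^a\})\psi(r^a)\ge1/4$. Hence $S_{1/2}\ge|I|/4$, and Theorem 4(a) gives
$$(N+1)(Q+1)\ge|I|/32.\tag{7}$$

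Put $t=1/(8d\beta m^2)$. For fixed $a$, abbreviate $\rho_{w^a}(r^b)$ by $\rho_b$. Whenever $b\in I$ and $\rho_b\ge1/8$, equations (1) and (6) give
$$\int_{\rho_b}^{\rho_a}f''=t\|a-b\|^2.\tag{8}$$

**Case $\gamma>0$.** Take $I=[m]^d$, with $\mu$ uniform on the $r^a$. Since $\rho_a\le m^d$, the integral in (8) is at most $Lm^{\gamma d}/\gamma$. This is less than $t$ if $m=\lfloor c\beta^{-1/(2+\gamma d)}\rfloor$ with $c$ small. Then $\rho_b<1/8$ for every $b\ne a$, so (7) applies and proves (c).

**Case $\gamma=0$.** Take $m=\lfloor(8Ld\beta)^{-1/2}\rfloor$. If $m=0$, the claimed lower bounds follow from $Q\ge1$. Otherwise $t\ge L$, and (8) gives
$$\rho_b\le\tfrac18+\rho_ae^{-\|a-b\|^2}.$$
To choose $I$, keep each point of $[m]^d$ independently with probability $2^{-d}/16$. Then delete each kept point $a$ for which the sum of $e^{-\|a-b\|^2}$ over the other kept points exceeds $1/8$. Since $\sum_{k\in\mathbb Z}e^{-k^2}<2$, this sum has expectation at most $1/16$. By Markov's inequality, some outcome has $|I|\ge(m/2)^d/32$.

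Let $\mu$ be uniform on $\{r^a:a\in I\}$. The target mass outside $r^a$ is at most $1/8+\rho_a/(8|I|)\le1/4$. So (7) gives
$$4NQ\ge2^{-10}(128Ld\beta)^{-d/2}.$$
Together with $Q\ge1$, this proves the lower bound in (a) and its version with absolute constants.

**Case $\gamma<0$.** Now $f'(\infty)<\infty$. Assume $1/(2\beta)\ge f'(\infty)-f'(1/8)$. Take any $m$ and $I=[m]^d$. Let $\mu$ spread mass $\eta\in(0,1)$ uniformly over the $r^a$, and put the remaining mass at $0$.

Since $\rho_a$ is finite, its argument in (1) is below $f'(\infty)$. Together with $\langle w^a,r^a\rangle\ge1/2$, this gives $\rho_{w^a}(0)\le1/8$. It also gives $\rho_b\le g(f'(\infty)-t)$ for $b\ne a$, a finite bound independent of $\eta$. For small $\eta$, the target mass outside $r^a$ is therefore at most $1/4$. So (7) holds for arbitrarily large $m$, which proves (b). ∎

### B.7 Proof of Theorem 6(a)

**Upper bound.** Let $m=\min(\lfloor N^{1/d}\rfloor,\lceil\beta^{-1/2}\rceil)$. Tile $[-1,2]^d$ by $m^d$ cubes of side $h=3/m$. For each center $z$, train a policy on
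$$s_z(r)=r_M-\tfrac12\|v-z\|^2.$$
Completing the square gives
$$\sum_z e^{(\langle u,z\rangle-\|u\|^2/2)/\beta}\,e^{s_z(r)/\beta}=E_w(r)\,\vartheta(u+v),\qquad \vartheta(x)=\sum_ze^{-\|x-z\|^2/(2\beta)}.$$
For $x\in[-1,2]^d$, the nearest center and comparison with a Gaussian integral give
$$e^{-dh^2/(8\beta)}\le\vartheta(x)\le(1+\sqrt{2\pi\beta}/h)^d\le3^d.$$
Hence $e^{dh^2/(8\beta)}\,\vartheta(u+v)\,\pi_w$ is a nonnegative combination of the base policies that dominates $\pi_w$. Its mass is at most $3^de^{9d/(8\beta m^2)}$. Rejection sampling gives the claim.

**Lower bound.** Let $m=\lceil(N+2)^{1/d}\rceil$, and use $w^a$, $r^a$ and $t$ from B.6. By dimension counting, some nonzero vector $(x_b)_{b\in[m]^d}$ satisfies
$$\sum_bx_b=0,\qquad\sum_bx_be^{s_j(r^b)/\beta}=0\quad(j\in[N]).$$
Scale it so that $x_a=\max_b|x_b|=1$ for some $a$. Its positive and negative parts have equal mass. Normalize them to probability measures $\nu_1$ and $\nu_0$ on the points $r^b$. If $t\ge1$, then (6) gives
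$$\frac{\nu_0(E_{w^a})}{\nu_1(E_{w^a})}\le\sum_{b\ne a}e^{-t\|a-b\|^2}\le2^de^{1-t}.$$
Lemma 9 yields $Q+1\ge e^{t-1}/2^{d+3}$. This inequality is trivial if $t<1$. Finally, $t=\Theta(N^{-2/d}/\beta)$. ∎

### B.8 Proof of Theorem 6(b)

For the upper bound, train on at most $N$ weightings that form an $\ell_1$-net of radius $CN^{-1/d}$. Then use $\pi_w\le e^{2\|w-w'\|_1/\beta}\pi_{w'}$ and rejection sampling.

For the lower bound, restrict to rewards
$$r(v)=(\tfrac12\mathbf 1+v,\ \tfrac12),\qquad v\in[-\tfrac12,\tfrac12]^d.$$
There, $e^{s_j/\beta}$ is proportional to $e^{\langle u_j,v\rangle/\beta}$ for some $u_j\in\mathbb R^d$. Put $u_0=0$. We construct a signed measure that annihilates these exponentials, but becomes almost positive after tilting by a suitable target.

**Lemma 11.** *Let $n=3\lceil(N+1)^{1/d}\rceil$. There are $u\in[0,1/d]^d$ and a real polynomial $F$, of degree at most $n$ in each variable, such that*
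$$F(0)=1,\qquad F(u_j-u)=0\quad(0\le j\le N),\qquad|\partial^\alpha F(0)|\le\Lambda^{|\alpha|}$$
*for every multi-index $\alpha$. Here $\Lambda=Cdn$, with $C$ absolute.*

*Proof.* We use Bernstein's growth inequality: a polynomial $p$ of degree at most $k$ satisfies
$$|p(\zeta)|\le e^{k\Gamma(\zeta)}\max_{[-1,1]}|p|,\qquad \Gamma(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0,$$
for all $\zeta\in\mathbb C$.

Let $D=n/3$ and $z_j=2d\,u_j-\mathbf 1$. Since $(D+1)^d>N+1$, some nonzero real polynomial $P$ of degree at most $D$ in each variable vanishes at every $z_j$. Put
$$G(z)=P(z)\prod_i(1-z_i^2)^D,$$
and let $z^*$ maximize $|G|$ on $[-1,1]^d$.

The point $z^*$ stays away from the boundary. Indeed, let $p$ be the restriction of $P$ to the $i$th coordinate line through $z^*$. Maximality and the growth inequality, rescaled to $[-1/2,1/2]$, give
$$|p(z_i^*)|\,(1-(z_i^*)^2)^D\ge(3/4)^D\max_{[-1/2,1/2]}|p|\ge(3/16)^D|p(z_i^*)|.$$
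Since $p(z_i^*)\ne0$, we get $|z_i^*|\le\sqrt{13}/4<0.91$.

The function $\Gamma(\zeta)=|{\rm Im}\arccos\zeta|$ vanishes on $[-1,1]$, is Lipschitz near $[-0.91,0.91]$, and grows logarithmically. Hence $\Gamma(x+\zeta)\le C_0|\zeta|$ for real $|x|\le0.91$ and all complex $\zeta$, with $C_0$ absolute. Applying the growth inequality in each variable gives
$$|G(z^*+\zeta)|\le|G(z^*)|\,e^{C_0n\|\zeta\|_1}\qquad(\zeta\in\mathbb C^d).$$
Cauchy's estimate with radii $\alpha_i/(C_0n)$ now gives $|\partial^\alpha G(z^*)|\le(eC_0n)^{|\alpha|}|G(z^*)|$. Take
$$u=\frac{z^*+\mathbf 1}{2d},\qquad F(\xi)=\frac{G(z^*+2d\xi)}{G(z^*)}.\qquad∎$$

Set
$$\ell=36d\Lambda\beta,\qquad b=2+\log n,\qquad Y=\frac1{2\ell}-2b.$$
We prove
$$Q+1\ge\frac{e^Y}{32d}.\tag{9}$$
This suffices, because $e^Y=e^{-4}n^{-2}\exp(1/(72d\Lambda\beta))$ and $n=\Theta(N^{1/d})$. We may assume $e^Y\ge4d$, since (9) is otherwise trivial.

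**A compactly supported bump.** Convolve the indicator of $[-Y-b,Y+b]$ with a smooth probability density supported on $[-1,1]$, and then with the uniform densities on $[-1/j,1/j]$ for $j=1,\dots,n$. Call the result $\chi$.

The function $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[-Y,Y]$, and vanishes outside $[-1/(2\ell),1/(2\ell)]$. The derivative of the $j$th uniform density is a measure of total variation $j$. Hence $|\chi^{(k)}|\le k!$ for $k\le n$.

For real $x$ and complex $|\zeta|\le1$, we have $|\cosh(x+\zeta)|\ge e^{-1}\cos(1)\cosh x$. Cauchy's estimate gives $|{\rm sech}^{(k)}x|\le6\,k!\,{\rm sech}\,x$. Define
$$\Psi(x)=\prod_i{\rm sech}\,x_i,\qquad\psi(x)=\Psi(x)\prod_i\chi(x_i).$$
Leibniz's rule, together with $6(k+1)\le12^k$ for $k\ge1$, gives
$$|\partial^\alpha\psi|\le12^{|\alpha|}\alpha!\,\Psi\qquad(\max_i\alpha_i\le n).$$

**An almost positive annihilator.** Let $h=F(-\frac\beta\ell\partial)\psi$. Expanding $F$ at $0$ gives
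$$|h-\psi|\le\sum_{\alpha\ne0}(3d)^{-|\alpha|}\,\Psi=\Big(\big(1-\tfrac1{3d}\big)^{-d}-1\Big)\Psi\le\tfrac12\Psi.$$
So $h\ge\Psi/2$ on $[-Y,Y]^d$, and $h\ge-\Psi/2$ everywhere. The fraction of $\int\Psi$ outside $[-Y,Y]^d$ is at most $2de^{-Y}\le1/2$. The positive and negative parts of $h$ therefore satisfy
$$\int h_-\le4de^{-Y}\int h_+.\tag{10}$$

Let $\nu$ be the image of $e^{-\ell\langle u,x\rangle/\beta}h(x)\,dx$ under the injective map $x\mapsto r(\ell x)$. It is supported in $[0,1]^M$. For $0\le j\le N$, integration by parts gives
$$\int e^{\langle u_j,v\rangle/\beta}\,d\nu=F(u_j-u)\int e^{\ell\langle u_j-u,x\rangle/\beta}\,\psi(x)\,dx=0.$$
The case $j=0$ shows that the positive and negative parts of $\nu$ have equal mass. Normalize them to probability measures $\nu_1$ and $\nu_0$. They give equal integrals to every $e^{s_j/\beta}$.

For $w=(u,1-\sum_iu_i)$, inequality (10) says that $\nu_0(E_w)\le4de^{-Y}\nu_1(E_w)$. By Carathéodory's theorem, each measure can be replaced by a finitely supported one with the same integrals of the continuous functions $E_w,e^{s_1/\beta},\dots,e^{s_N/\beta}$. Lemma 9 then gives (9). ∎
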